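\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{T_{\mathrm{LP}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rac}{\textsc{RaC}}
\newcommand{\sar}{\textsc{SaR}}

\title{Multi-Robot Routing on Fully Occupied Grids with a\\ Time Optimality Factor Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(V,E)$ be an $m_1\times\dots\times m_k$ grid with $k\ge2$, all $m_i\ge 2$ and $|V|\ge6$. Every vertex holds a labeled robot, and robots move by synchronous rotations along disjoint cycles. Let $d_g$ be the largest distance between a robot and its goal. Plans of makespan $O(d_g)$ are known for each fixed $k$, with a constant that depends on $k$. We give a deterministic algorithm, running in time polynomial in $|V|$, whose makespan is within an \emph{absolute} constant factor of optimal on all such grids, hypercubes included. Its makespan is also $O(kd_g)$. The first guarantee cannot be obtained by comparing with $d_g$, because the $k$-dimensional hypercube has instances with $d_g=2$ that need $(2-o(1))\log_2\log_2k$ steps. We compare instead with a linear programming relaxation and show that its integrality gap is bounded. For fixed $k$, a second algorithm lowers the time needed to compute an $O(d_g)$ makespan plan from $O(d_g^k|V|)$ to $O(d_g|V|)$, which is the size of the plan.
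\end{abstract}

\section{Introduction}
We consider minimum makespan routing of labeled robots on a $k$-dimensional grid $G=(V,E)$ with one robot on every vertex. Write $d_g$ for the largest distance between a robot and its goal. The main theorem of Yu \cite{Yu} states that, for each fixed $k\ge2$, a plan of makespan $O(d_g)$ can be computed in $O(d_g^k|V|)$ and $O(|V|^2)$ time. This is a constant-factor approximation, but the constant depends on $k$, and so does the exponent of $d_g$ in the running time. We remove both dependencies, with one algorithm for each. All results below assume full occupancy and $|V|\ge6$.
\begin{itemize}
\item Our main algorithm, \textsc{SmoothAndRound} (\sar), computes in deterministic polynomial time a plan of makespan at most $C\cdot\opt$, where $\opt$ is the optimal makespan. The constant $C$ is the same for all dimensions and all side lengths (Theorem~\ref{t:main}).
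\item The makespan of \sar\ is also $O(kd_g)$, again with an absolute constant (Corollary~\ref{c:stretch}). Some growth with $k$ is unavoidable here: there are hypercube instances with $d_g=2$ and $\opt\ge(2-o(1))\log_2\log_2k$ (Theorem~\ref{t:lower}). So the bound $O(d_g)$ of \cite{Yu} cannot hold uniformly in $k$.
\item For fixed $k$, the algorithm \textsc{RotateAndCancel} (\rac) computes a plan of makespan $O(d_g)$ in $O(d_g|V|)$ time (Theorem~\ref{t:fixed}). This is optimal for writing down the sequence of configurations.
\item Two of the tools may be useful elsewhere:
\begin{itemize}
\item Walks of bounded length and bounded vertex congestion can be executed in a number of moves that does not depend on the dimension (Lemma~\ref{l:bounded}).
\item A fractional plan can be rounded, one scale at a time, so that the excess and shortage of robots can be repaired by short local walks at every time step (Lemmas~\ref{l:top}--\ref{l:repair}).
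\end{itemize}
\end{itemize}

The case of large $k$ matters when the grid is a network and each node stores a single packet. On hypercubes and other meshes with short sides, $k$ grows like $\log|V|$, and guarantees for fixed $k$ do not apply. Our results show that on all these networks a linear program determines the optimal routing time of a given permutation up to a universal factor.

\textbf{Related work}.
Demaine, Fekete, Keldenich, Meijer and Scheffer \cite{DFKMS} prove that the problem is NP-hard on two-dimensional grids, and obtain makespan $O(d_g)$ in $O(d_g|V|)$ time there. Thus Theorem~\ref{t:fixed} is new only for $k\ge3$. Their paper and \cite{Yu} are the closest to ours, and we take from both the use of cells of side $\Theta(d_g)$ and the decomposition of a circulation of robots. Guo and Yu \cite{GY} obtain ratios close to one for random instances in low dimensions. McManamon and Yu \cite{MY} bound the largest makespan over all instances on several other graph families. We are not aware of an earlier constant-factor guarantee that is uniform in $k$.

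If packets may queue, Leighton, Maggs and Rao \cite{LMR} schedule given paths in time proportional to congestion plus dilation, and Srinivasan and Teo \cite{ST} add path selection to get a constant-factor approximation. Their schedules need spare storage, which a fully occupied grid lacks. We borrow the shrinking time frames of \cite{LMR}, the rounding method of Beck and Fiala \cite{BF}, applied to paths as in \cite{KLR,ST}, and the random intermediate vertices of Valiant and Brebner \cite{VB}. Bounding discrepancy through a matrix factorization is also a known idea; see \cite{Lar}.

\textbf{Organization}.
Section~\ref{s:pre} fixes the model and collects standard tools. Section~\ref{s:fixed} presents \rac. Section~\ref{s:sketch} proves the lower bound and outlines \sar, and Section~\ref{s:details} gives the details. Section~\ref{s:stretch} bounds the makespan by $O(kd_g)$. Section~\ref{s:disc} discusses what remains open.

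\section{Preliminaries}\label{s:pre}
Let $V=\prod_{i=1}^k\{0,\dots,m_i-1\}$, where $k\ge2$, $m_1\ge\dots\ge m_k\ge2$ and $|V|\ge6$. Two vertices are adjacent if their $\ell_1$ distance is one. In a \emph{move}, each robot stays or goes to an adjacent vertex. No two robots may end on the same vertex, and no two may exchange places. A \emph{plan} is a sequence of moves, and its \emph{makespan} is their number. We name each robot by its initial vertex, so an instance is a permutation $\pi$ of $V$. We assume that $d_g=\max_v\|\pi(v)-v\|_1\ge1$. Walks may contain waiting steps, and products of permutations act from right to left.

A \emph{fractional plan} of length $T$ gives each robot $v$ a probability distribution on walks $\gamma_v$ of length $T$ from $v$ to $\pi(v)$, such that
\[
\sum_{v\in V}\Pr[\gamma_v(t)=x]=1\qquad\text{for all }x\in V,\ 0\le t\le T .
\]
Let $\lp$ be the least length of a fractional plan. Then $d_g\le\lp\le\opt$. A fractional plan is a multicommodity flow in the time-expanded grid, and it relaxes the integer program of \cite{YL}. By linear programming and path decomposition, we can find one with polynomially many walks, or show that none exists, in time polynomial in $|V|$ and $T$.

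A $\Delta$-regular bipartite multigraph splits into $\Delta$ perfect matchings, which can be found in $O(\log 2\Delta)$ time per edge \cite{COS}. We use two known consequences.
\begin{itemize}
\item \emph{Circulation decomposition} (see \cite{Yu}). Suppose each node of a directed multigraph has equal in- and out-degree, at most $\Delta$. Then the arcs split into $\Delta$ groups, each forming a permutation of some of the nodes. To see this, add loops until all degrees are $\Delta$.
\item \emph{Product decomposition} \cite{AB,ACG}. A permutation of a product $G_1\times G_2$ can be done in three rounds: inside the copies of $G_2$, inside the copies of $G_1$, and again inside the copies of $G_2$. In the middle round each robot makes the $G_1$ part of its displacement. To see this, join the initial and goal copies of $G_2$ by one edge per robot, and give each perfect matching its own copy of $G_1$.
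\end{itemize}

The next lemma is standard; compare \cite{DFKMS,MY}. We include the proof to check that its constants do not depend on $k$.

\begin{lemma}[Local Operations]\label{l:local}
The following permutations can be realized in polynomial time.
\begin{enumerate}
\item[(a)] One that moves each vertex by at most one edge, using $O(1)$ moves.
\item[(b)] One that acts inside disjoint boxes whose side lengths each sum to at most $s$, using $O(s)$ moves. It is a product of at most $2s$ rounds of disjoint adjacent swaps inside the boxes.
\item[(c)] One whose nontrivial cycles each lie in a member of a given family of connected sets, using $O(c^4)$ moves, if the sets have size at most $c$ and each vertex is in at most $c$ of them.
\end{enumerate}
For fixed $k$, the running times in (a) and (b) are $O(|V|)$ and $O(s|V|)$.
\end{lemma}
\begin{proof}
(a) All cycles of length at least three rotate in one move. The other nontrivial cycles form a matching. Put each matching edge in a $3\times2$ subgraph, on which any permutation takes $O(1)$ moves \cite{YL,Yu}. If $m_1\ge3$, use direction $1$ for the long side, and the direction of the edge (or direction $2$, for an edge in direction $1$) for the short side. Otherwise $G$ is a hypercube with $k\ge3$. Then use two adjacent faces of a $3$-cube spanned by the edge and two of the first three directions.

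Each vertex of the subgraph differs from an end of its edge only in the first three coordinates, by at most two in each. Hence a vertex lies in at most $125$ subgraphs. Color the subgraphs greedily with $O(1)$ colors so that those of one color are disjoint, and process the colors in turn.

(b) Apply the product decomposition recursively. A permutation of a line with $\ell$ vertices takes $\ell$ rounds of odd-even transposition sort. Apply (a) to each round.

(c) Assign each cycle to one set. Color the sets with $c^2$ colors so that those of one color are disjoint. Any permutation of one set is a product of at most $c^2$ swaps along a spanning tree. Run the sets of one color in parallel, using (a).
\end{proof}

\section{Improved Algorithm for a Fixed Dimension}\label{s:fixed}
In this section only, constants may depend on $k$. The algorithm \rac\ first executes a sequence of rotations that removes all net flow of robots. What remains is a product of three permutations whose cycles have small diameter.

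We use the familiar family of $k+1$ diagonally shifted partitions; see, e.g., \cite{Chan}. For an integer $R\ge1$ and $0\le j\le k$, the $j$-th partition cuts every axis at the points $jR-\frac12+(k+1)R\Z$. A set of $\ell_\infty$ diameter at most $R$ spans at most one point of $R\Z-\frac12$ on each axis. It therefore lies in a single box of at least one partition.

\begin{lemma}\label{l:cycles}
If every cycle of a permutation has $\ell_\infty$ diameter at most $R$, then the permutation can be realized with $O(R)$ moves in $O(R|V|)$ time.
\end{lemma}
\begin{proof}
Assign each cycle to a partition that does not cut it. Apply Lemma~\ref{l:local}(b) once per partition.
\end{proof}

\begin{lemma}[Flow Removal]\label{l:balance}
With $O(d_g)$ moves and in $O(d_g|V|)$ time, we can reach a configuration in which the robots have walks of length $O(d_g)$ to their goals, such that every edge is traversed $O(d_g)$ times and equally often in its two directions.
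\end{lemma}
\begin{proof}
Take $R=d_g$, and assign each robot $v$ to a box, in one of the partitions, that contains $v$ and $\pi(v)$. In each box, extend the map $v\mapsto\pi(v)$ on its assigned robots to a permutation of the box. Write this permutation as $O(d_g)$ rounds of swaps by Lemma~\ref{l:local}(b), without executing them. Let $\gamma_v$ be the resulting trajectory of $v$. The non-waiting steps of the walks $\gamma_v$ form a directed multigraph with degrees $O(d_g)$. In- and out-degrees agree, since one walk starts and one ends at each vertex.

Add loops until all degrees equal a power of two $\Delta=O(d_g)$, and decompose the result into permutations $\sigma_1,\dots,\sigma_\Delta$. Execute these in order, using Lemma~\ref{l:local}(a). Now give robot $v$ the walk that retraces its trajectory under the $\sigma_i$ and then follows $\gamma_v$. Each arc of the multigraph is used once backward and once forward, as required.

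To find the $\sigma_i$ quickly, use Euler halving \cite{Gab} on the associated bipartite multigraph, stored as $O(|V|)$ multiplicities. Give each half the rounded-down half of every multiplicity. The leftover edges form a graph with even degrees, so they can be shared alternately along closed trails. One halving takes $O(|V|)$ time, and there are $\Delta-1$ halvings.
\end{proof}

\begin{theorem}[\rac]\label{t:fixed}
For fixed $k\ge2$, a plan of makespan $O(d_g)$ can be computed in $O(d_g|V|)$ time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:balance}, and let $\rho$ be the permutation that remains to be done. Let $R$ be a large constant multiple of $d_g$. Cut each axis with $m_i\ge R$ into intervals of length in $[R,2R)$, and leave the other axes whole. This partitions $G$ into cells. Call a step of a walk a \emph{crossing} if it changes cell.

At most $2k|Q|/R$ edges leave a cell $Q$. So, for $R$ large enough, at most $|Q|$ crossings leave $Q$. We can therefore give each crossing $e$ its own vertex $z(e)$ in the cell that it leaves. We do this so that $z(e)$ is the start of the walk whenever $e$ is the first crossing of that walk. If $e$ is not a first crossing, the walk starting at $z(e)$ then has no crossings.

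For each walk with crossings $e_1,\dots,e_p$, form the cycle $z(e_1)\to z(e_2)\to\dots\to z(e_p)\to z(e_1)$. Let $\alpha$ be the product of these disjoint cycles. Then $\rho\alpha$ sends each $z(e)$ into the cell that $e$ enters, and keeps every other vertex in its cell. Pair each crossing $e$ with a crossing $\bar e$ of the same edge in the opposite direction. Let $\tau$ exchange $z(e)$ and $z(\bar e)$ for all pairs. Then $\rho\alpha\tau$ preserves every cell, and
\[
\rho=(\rho\alpha\tau)\,\tau\,\alpha^{-1}.
\]
All cycles of the three factors have diameter $O(R)$, so Lemma~\ref{l:cycles} completes the plan. The bookkeeping is linear in the total length of the walks.
\end{proof}

\section{From Fixed to Arbitrary Dimension: A Solution Sketch}\label{s:sketch}
From now on, all constants are absolute unless stated otherwise.

\subsection{The Difficulty}
The guarantees of \cite{DFKMS,Yu}, and that of \rac, compare the makespan with $d_g$. No such comparison can give a ratio independent of $k$.

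\begin{theorem}\label{t:lower}
If $J\ge1$ and $k\ge(8J^2)^{2^J}$, then the $k$-dimensional hypercube has an instance with $d_g=2$ and $\opt\ge2J+2$. In particular, for large $k$ there are instances with $d_g=2$ and $\opt\ge(2-o(1))\log_2\log_2k$.
\end{theorem}
\begin{proof}
An \emph{$(\varepsilon,L)$-lock} on a hypercube is a permutation $\pi$ and a vertex set $A$ with three properties. The permutation changes exactly two bits of every vertex. The set $A$ has density at most $\varepsilon$. Finally, for every $x$, each walk from $x$ to $\pi(x)$ that avoids $A$ traverses at least $L$ edges. Flipping both bits of $\{0,1\}^2$, with $A=\emptyset$, is a $(0,2)$-lock.

Given an $(\varepsilon,L)$-lock and $m=2^r$, we build an $(m\varepsilon+1/m,\,L+2)$-lock in $m$ times the dimension. Take the product of $m$ copies of the hypercube, indexed by $j\in\mathbb F_2^r$. For $x=(x_j)_j$ put
\[
h(x)=\sum_j \operatorname{parity}(x_j)\,j\in\mathbb F_2^r .
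\]
Let $\pi'$ apply $\pi$ to the copy with index $h(x)$. It preserves all parities, hence $h$, and so it is a permutation. Let $A'$ consist of all $x$ with $h(x)=0$ or with some $x_j\in A$. Its density is at most $1/m+m\varepsilon$.

Consider a walk from $x$ to $\pi'(x)$ that avoids $A'$, and let $j=h(x)$. Its projection to copy $j$ avoids $A$, so it traverses at least $L$ edges of that copy. Flipping a bit of copy $j$ in $x$ or in $\pi'(x)$ makes $h$ zero. Hence the first and last edges of the walk belong to other copies, and the walk has at least $L+2$ edges.

Now let $q$ be a power of two with $J(2J+2)<q\le8J^2$. Apply the construction $J$ times, the $i$-th time with $m=q^{2^{J-i}}$. The values of $m$ after the $i$-th have product $q^{2^{J-i}-1}$, so each application contributes at most $1/q$ to the final density. We obtain a $(J/q,\,2J+2)$-lock in dimension $2q^{2^J-1}\le k$. Adding coordinates that $\pi$ and $A$ ignore keeps it a lock.

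In a plan of makespan less than $2J+2$, every robot visits $A$. The plan has at most $2J+2$ configurations, and each has $|A|$ robots in $A$. This gives $|V|\le(2J+2)(J/q)|V|<|V|$, a contradiction.
\end{proof}

\subsection{Sketch of \textsc{SmoothAndRound}}
We use $\lp$ as the benchmark in place of $d_g$. Choosing one walk per robot from a fractional plan leaves some vertices crowded and others empty. We will ensure that this imbalance is small after averaging over a box of scale $D$, in the strong sense that a small flow removes it.

Averaging over a box is the same as adding a random offset to each robot. We can therefore trade the average at scale $2D$ for actual offsets, chosen by discrepancy rounding so that the imbalance stays small at scale $D$. Offsets are renewed every $D^2$ steps at a cost of $O(D)$ steps. Both the slowdown and the new error are $O(1/D)$, and these sum to a constant over all scales.

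This works because a box of diameter $D$ in a high-dimensional grid has far more than $D$ vertices. If the grid is too thin to contain such boxes, \rac\ already suffices. The algorithm is as follows, where $D_0$ is a sufficiently large absolute constant and a power of two.

\begin{enumerate}
\item Find the least power of two $T\ge D_0$ for which there is a fractional plan of length $T$.
\item If $\sum_{i>31}m_i\le T$, use the product decomposition and \rac, and stop.
\item Choose walks that are balanced at scale $T$ (Lemma~\ref{l:top}).
\item For $D=T/2,T/4,\dots,D_0$, make them balanced at scale $D$ (Lemma~\ref{l:descent}).
\item At each time step, shift the robots locally to distinct vertices (Lemma~\ref{l:repair}).
\item Join consecutive configurations by $O(1)$ moves (Lemma~\ref{l:bounded}).
\end{enumerate}

\section{\textsc{SmoothAndRound}: the Details}\label{s:details}
This section proves our main result.

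\begin{theorem}[\sar]\label{t:main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. For every $k\ge2$ and every instance on a fully occupied $k$-dimensional grid with $|V|\ge6$, the algorithm computes, in time polynomial in $|V|$, a plan of makespan at most $C\,\lp\le C\,\opt$.
\end{theorem}

\subsection{Executing Short Walks}
We begin with the last step of the algorithm.

\begin{lemma}[Short Walks]\label{l:bounded}
Let $c$ be a constant. Suppose each robot is given a walk of length at most $c$ to its goal, and each vertex lies on at most $c$ walks. Then a plan whose makespan is bounded in terms of $c$ alone can be computed in polynomial time.
\end{lemma}
\begin{proof}
Constants in this proof depend on $c$. If $|V|\le c$, use Lemma~\ref{l:local}(c). Otherwise cut a Hamiltonian path of $G$ into \emph{blocks} of $c+1$ to $2c+1$ consecutive vertices. Choose one \emph{port} in each block. By Lemma~\ref{l:local}(c), a permutation that preserves all blocks takes $O(1)$ moves.

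\emph{Moving ports.} Let $\sigma$ be a permutation of the blocks such that $\sigma(B)$ is equal or adjacent to $B$. For each block $B$ that $\sigma$ moves, choose an edge from some $u_B\in B$ to some $w_{\sigma(B)}\in\sigma(B)$. Send the robot at $u_B$ along this edge. Advance the other robots on the subpath from $w_B$ to $u_B$ one step toward $u_B$. This is a permutation covered by Lemma~\ref{l:local}(a), and it takes exactly one robot from $B$ to $\sigma(B)$. Composing with block-preserving permutations before and after, we can permute the ports according to $\sigma$, fixing all other vertices, in $O(1)$ moves.

\emph{Splitting into classes.} For each robot whose goal is outside its block, draw an arc from its block to the block of its goal. Circulation decomposition splits these robots into $2c+1$ classes. Each block contains either exactly one start and one goal of a given class, or neither. It suffices to bring one class to its goal blocks in $O(1)$ moves while every other robot ends in the block where it was. After all classes are handled, a block-preserving permutation finishes the plan.

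\emph{Routing a class.} A \emph{crossing} is now a step between different blocks, on a walk of the class. Give each crossing $e$ its own non-port vertex $z(e)$ in the block where its walk starts. There is room, because only one walk of the class starts in that block. Let $e^+$ be the next crossing of the same walk. If $e$ is the last one, let $e^+$ be the first crossing of the walk of the class that starts in the block entered by $e$. The map $e\mapsto e^+$ is a permutation, and $e^+$ leaves the block that $e$ enters.

Each block meets $O(1)$ walks. Hence circulation decomposition splits the crossings into $O(1)$ groups, each forming a permutation of some blocks. For each group in turn, do three things. First swap every $z(e)$ of the group with the port of the block that $e$ leaves. Then permute the ports along the group. Then repeat the swaps. The total effect is $z(e)\mapsto z(e')$, where $e'$ is the crossing in the group of $e$ that leaves the block entered by $e$. All other vertices are fixed. Follow this with the permutation $z(e')\mapsto z(e^+)$.

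Let $S_B$ be the union of the blocks met by the walks that meet block $B$. These sets are connected, have size $O(1)$, and cover each vertex $O(1)$ times. Each swap above lies in some $S_B$. So does each cycle of the last permutation, because $e'$ and $e^+$ leave the same block. By Lemma~\ref{l:local}(c), we have realized $z(e)\mapsto z(e^+)$ in $O(1)$ moves.

Before doing all this, place each robot of the class at $z(e)$, where $e$ is its last crossing. That robot then arrives in its goal block, and no other robot changes block.
\end{proof}

\subsection{Smoothing}
Let $f:\Z^k\to V$ fold the lattice onto the grid by reflections in the hyperplanes $x_i\in m_i\Z-\frac12$. It sends adjacent points to equal or adjacent vertices. An \emph{offset} is a finitely supported random vector $\xi\in\Z^k$ whose coordinates are independent and symmetric about zero.

A \emph{flow} $g$ is an antisymmetric function on pairs of adjacent vertices. We set $g(x,x)=0$ and $\dv g(x)=\sum_y g(x,y)$. In the norms $\|g\|_1$ and $\|g\|_\infty$, a flow is a vector with one entry per edge. For a flow $g$, and for a function $h$ on $V$ with sum zero, define
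\[
\|g\|_*=\sum_{i=1}^k\ \max_{xy\text{ in direction }i}|g(x,y)|,\qquad |h|_*=\min\{\|g\|_*:\dv g=h\}.
\]
An offset acts on functions and on flows by
\[
(K_\xi h)(x)=\E\,h(f(x+\xi)),\qquad (K_\xi g)(x,y)=\E\,g(f(x+\xi),f(y+\xi)).
\]

\begin{lemma}\label{l:kernel}
Let $\xi$ and $\xi'$ be independent offsets.
\begin{enumerate}
\item[(a)] On functions, $K_\xi$ is symmetric and doubly stochastic, and $K_\xi K_{\xi'}=K_{\xi+\xi'}=K_{\xi'}K_\xi$.
\item[(b)] We have $\dv K_\xi g=K_\xi\dv g$ and $\|K_\xi g\|_*\le\|g\|_*$. Hence $|K_\xi h|_*\le|h|_*$.
\item[(c)] If $|\xi_i|\le b_i$ for all $i$, then $|h-K_\xi h|_*\le2\|h\|_\infty\sum_ib_i$ for every function $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
In one dimension, the $(x,y)$ entry of $K_\xi$ is $\Pr[\xi\equiv y-x]+\Pr[\xi\equiv-1-x-y]$, with congruences modulo $2m$. This is symmetric in $x$ and $y$, and the rows sum to one. In general $K_\xi$ is a tensor product of such matrices.

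Composing with $f$ identifies functions and flows on $G$ with those on $\Z^k$ that are invariant under the reflections. An invariant flow vanishes on edges that cross a reflecting hyperplane, so the identification respects divergence. It turns $K_\xi$ into convolution with the law of $\xi$, which preserves invariance. This proves (a) and (b).

For (c) in one dimension, $h-K_\xi h$ is the divergence of the flow
\[
g(y,y+1)=\sum_{x\le y<x'}K_\xi(x,x')\,(h(x)-h(x')).
\]
At most $b_1$ values of $x$ contribute, so $\|g\|_\infty\le2b_1\|h\|_\infty$. In general, apply the one-dimensional operators one after another and add the flows.
\end{proof}

Suppose $|\xi_i|\le b$ for $i\le r$ and $\xi_i=0$ for $i>r$. The \emph{ramp} of $\xi$ is the sequence $\xi[0],\xi[1],\dots$ given by
\[
\xi[u]_i=\operatorname{sign}(\xi_i)\min\{|\xi_i|,\ \max\{0,u-(i-1)b\}\}.
\]
It is a lattice walk that starts at $0$ and equals $\xi$ from time $rb$ on. Each $\xi[u]$ is again an offset.

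For the rest of this subsection and the next, $T\ge D_0$ is a power of two, a fractional plan of length $T$ is given, and
\begin{equation}\label{e:fat}
\sum_{i>31}m_i>T .
\end{equation}

\begin{lemma}[Smoothing at Scale $D$]\label{l:factor}
Let $D$ be a power of two with $D_0\le D\le\max\{T,k\}$. There are positive integers $r\le k$ and $b$, with $rb\le D$, such that the following holds. Let $\xi^D$ be uniform on $\{-b,\dots,b\}^r\times\{0\}^{k-r}$, and let $M_D=K_{\xi^D}$. Both on functions and on flows, $M_D$ factors as $U_DW_D$, where
\[
\|W_Dx\|_1\le\|x\|_1,\qquad\|U_Dy\|_\infty\le D^{-5}\|y\|_\infty .
\]
The support of $\xi^D$ and the matrices $W_D$ can be computed in time polynomial in $D$ and $|V|$.
\end{lemma}
\begin{proof}
First consider a path with $m$ vertices. Let $2\le a\le m$ and $b=80a^2$, and let $A$ be the operator on functions for the uniform offset on $\{-b,\dots,b\}$. Cut the path into intervals of length in $[a,2a)$, and let $\Pi$ replace a function by its average on each interval. A row of $A$ is a folded uniform distribution, so the absolute differences of its consecutive entries sum to at most $2/(2b+1)\le1/b$. Each row of $A(I-\Pi)$ therefore has $\ell_1$ norm at most $2a/b=1/(40a)$.

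Let $Wh$ list the interval sums of $\frac45h$, followed by the entries of $\frac15h$. Then $\|Wh\|_1\le\|h\|_1$. We recover $Ah=A\Pi h+A(I-\Pi)h$ from $Wh$ by computing the first term from the sums and the second from the entries. This defines a matrix $U$ with $A=UW$, whose rows have $\ell_1$ norm at most
\[
\frac5{4a}+\frac5{40a}=\frac{11}{8a}\le a^{-1/2}.
\]

Now let $a\le m_r$, and use this factorization in each of the first $r$ coordinates. Maximum row and column sums multiply under tensor products. On functions we thus obtain the bound $a^{-r/2}$ for $U_D$. On the part of a flow in direction $i$, the operator acts as on functions in all coordinates other than $i$. In coordinate $i$ it is an $\ell_\infty$ contraction, which we put entirely into $U_D$. This gives the bound $a^{-(r-1)/2}$.

It remains to choose $a$ and $r$ with $a^{(r-1)/2}\ge D^5$. If $k>10\log_2D$, take $a=2$ and $r=10\log_2D+1$. Otherwise $k<D$, and so $D\le T$. By \eqref{e:fat}, $k>31$ and $m_{31}>T/k\ge D/(10\log_2D)$. We may then take $r=31$ and $a=\lceil D^{1/3}\rceil$. In both cases $rb=80ra^2\le D$ when $D_0$ is large enough, and $(2b+1)^r$ is polynomial in $D$.
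\end{proof}

\subsection{Rounding}
We use the following form of the Beck--Fiala theorem \cite{BF,KLR}.

\begin{lemma}\label{l:bf}
Let $Z_v$, $v\in V$, be random vectors with explicitly given finite rational distributions, such that $\|Z_v\|_1\le\Delta$ always. In deterministic polynomial time we can choose a value $z_v$ of each $Z_v$ so that $\|\sum_v(z_v-\E Z_v)\|_\infty\le2\Delta$.
\end{lemma}
\begin{proof}
Start with the variables $p_{v,z}=\Pr[Z_v=z]$. Suppose $N>0$ of them lie strictly between $0$ and $1$, and call these floating. They belong to at most $N/2$ indices $v$. Call coordinate $j$ heavy if the sum of $|z_j|$ over the floating pairs $(v,z)$ exceeds $2\Delta$. Fewer than $N/2$ coordinates are heavy.

Keep fixed the non-floating variables, the sums $\sum_zp_{v,z}=1$, and the heavy coordinates of $\sum p_{v,z}z$. This puts fewer than $N$ equations on the floating variables. Hence, at a vertex of the resulting polytope in the unit cube, one more variable is integral. Move to such a vertex and repeat. A coordinate keeps its initial value while it is heavy, and changes by at most $2\Delta$ afterward.
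\end{proof}

A \emph{system} of length $L$ gives each robot $v$ one walk $\gamma_v$ of length $L$ from $v$ to $\pi(v)$. Collisions are allowed. Let $n_t(x)$ be the number of robots at $x$ at time $t$, so that $n_0=n_L=1$. The \emph{error at scale $D$} of the system is
\[
\max_t|M_D(n_t-1)|_* .
\]

\begin{lemma}[Initial Rounding]\label{l:top}
A system of length $T$ with error at most $32/T^2$ at scale $T$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $S$ be the largest power of two not exceeding $\max\{T,k\}$. Then $S\ge T$ and $2S>k$. Draw $\gamma_v$ from the fractional plan. Let $\Phi_v(t)$ be the unit flow along $\gamma_v$ from $\gamma_v(t)$ back to $v$. Let $Z_v$ be the concatenation, over $1\le t\le T$, of the vectors
\[
D^{-2}\,W_D\mathbf 1_{\gamma_v(t)}\quad(D=T,2T,\dots,S/2)\qquad\text{and}\qquad S^{-2}\,W_S\Phi_v(t).
\]
The first list is empty if $S=T$. We have $\|Z_v\|_1\le T\sum_DD^{-2}+T^2/S^2\le2$. Choose the walks by Lemma~\ref{l:bf}, with an error of at most $4$ in each coordinate.

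Fix $t$ and put $e=n_t-1$. The fractional plan has expected occupancy one, so $e=\sum_v(\mathbf 1_{\gamma_v(t)}-\E\mathbf 1_{\gamma_v(t)})$. Also $e=\dv F$, where $F=\sum_v(\Phi_v(t)-\E\Phi_v(t))$. Applying $U_D$ and $U_S$ gives
\[
\|M_De\|_\infty\le4D^{-3}\quad(T\le D<S),\qquad |M_Se|_*\le\|M_SF\|_*\le4kS^{-3}\le8S^{-2}.
\]
For $T\le D<S$, write $M_De=(I-M_{2D})M_De+M_DM_{2D}e$. Lemma~\ref{l:kernel} then gives
\[
|M_De|_*\le4D\cdot4D^{-3}+|M_{2D}e|_* .
\]
Summing over $D$, we get $|M_Te|_*\le32/T^2$.
\end{proof}

\begin{lemma}[Halving the Scale]\label{l:descent}
Let $D$ be a power of two with $D_0\le D\le T/2$. Given a system of length $L$ with error at most $\eta$ at scale $2D$, we can compute in polynomial time a system of length at most $(1+4/D)L+4D$ with error at most $\eta+64/D$ at scale $D$.
\end{lemma}
\begin{proof}
Cut the $L$ steps into $p=\lceil L/D^2\rceil$ frames of at most $D^2$ steps. For each robot $v$ and frame $j$, let $\xi_{v,j}$ be an independent copy of $\xi^{2D}$. At time $s$ of the new system, robot $v$ is at $f(\gamma_v(t(s))+\omega_v(s))$. The old clock $t(s)$ and the offset $\omega_v(s)$ evolve as follows.
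\begin{itemize}
\item At the start, with the old clock stopped, add $\xi_{v,1}$ along its ramp.
\item During frame $j$, run the old clock and keep $\omega_v=\xi_{v,j}$.
\item Between frames $j$ and $j+1$, stop the old clock. First add $\xi_{v,j+1}$ along its ramp. Then remove $\xi_{v,j}$ along its reversed ramp.
\item At the end, with the old clock stopped, remove $\xi_{v,p}$ along its reversed ramp.
\end{itemize}
Each ramp is given $2D$ steps. We obtain a system of length $L+4Dp\le(1+4/D)L+4D$. Let $n'_s$ be its occupancy.

At time $s$, the offsets of all robots have the same law, say that of $\omega$. By the symmetry of $K_\omega$, we have $\E n'_s=K_\omega n_{t(s)}$. During the first and last ramps, $n_{t(s)}=1$, and so $\E n'_s=1$. At all other times, $\omega$ is the sum of a full copy of $\xi^{2D}$ and an independent offset, which may be zero. In both cases, Lemma~\ref{l:kernel} gives
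\begin{equation}\label{e:mean}
|\E n'_s-1|_*\le\eta .
\end{equation}

We now choose the offsets. Let $\Phi_v(s)$ be the unit flow along the image under $f$ of a fixed shortest lattice path from $\gamma_v(t(s))+\omega_v(s)$ to $\gamma_v(t(s))$. It has $\ell_1$ norm at most $4D$. It uses only directions in which $\xi^{2D}$ can be nonzero, and there are at most $2D$ of these. With $F_s=\sum_v(\Phi_v(s)-\E\Phi_v(s))$, we have $\dv F_s=n'_s-\E n'_s$.

Fix the vectors $\xi_{v,j}$ in stages $j=1,\dots,p$. At most $D^2+8D+1\le2D^2$ times $s$ involve the $j$-th vector. In stage $j$, let $Z_v$ be the concatenation, over these times, of
\[
W_D\,\E[\Phi_v(s)\mid\xi_{v,1},\dots,\xi_{v,j}].
\]
Only $\xi_{v,j}$ is random here, and $\|Z_v\|_1\le8D^3$. Choose the $\xi_{v,j}$ by Lemma~\ref{l:bf}. This changes the conditional expectation of $W_DF_s$ by at most $16D^3$ in each coordinate, and only at the times $s$ that involve the $j$-th vector.

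Each time $s$ is involved in at most two stages. At the end, therefore, $\|W_DF_s\|_\infty\le32D^3$, and so $\|M_DF_s\|_\infty\le32/D^2$. The flow $M_DF_s$ uses the same directions as $F_s$, hence $\|M_DF_s\|_*\le64/D$. Finally,
\[
M_D(n'_s-1)=M_D(\E n'_s-1)+\dv M_DF_s ,
\]
and the claim follows from \eqref{e:mean} and Lemma~\ref{l:kernel}(b).
\end{proof}

\begin{lemma}[Local Repair]\label{l:repair}
Suppose the robots are at positions $x_v$, with occupancy $n$, and $|M_{D_0}(n-1)|_*\le\frac14$. In polynomial time we can find walks of length $O(1)$ from the $x_v$ to pairwise distinct vertices, such that each vertex lies on $O(1)$ walks.
\end{lemma}
\begin{proof}
Write $M_{D_0}n=1+\dv g$ with $\|g\|_*\le\frac14$. The values $|g|$ on the edges at a vertex sum to at most $\frac12$, so $\frac12\le M_{D_0}n\le\frac32$. Let $r$ and $b$ be the parameters of $\xi^{D_0}$; they are $O(1)$. The diagonal entries of $M_{D_0}$ are at least $(2b+1)^{-r}$, and therefore $n=O(1)$ everywhere.

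Let $N(x)$ be the box of vertices that differ from $x$ only in the first $r$ coordinates, by at most $b$ in each. Allow robot $v$ to be matched to any vertex within distance one of $N(x_v)$. There is a fractional perfect matching, as follows. First spread each robot according to $M_{D_0}$, which leaves mass $1+\dv g(y)$ at each vertex $y$. Then send mass $\max\{0,g(y,z)\}$ from $y$ to each neighbor $z$. This is possible because $y$ holds at least $\frac12$ and sends at most $\frac12$. Afterward every vertex holds exactly one unit.

Hence there is an integral perfect matching, and we compute one. Robot $v$ walks inside $N(x_v)$ and then takes at most one more step to its matched vertex. Each vertex lies in $N(x_v)$ for $O(1)$ robots $v$ and is matched to one robot, so it lies on $O(1)$ walks.
\end{proof}

The pieces now combine to give the main result.

\begin{proof}[Proof of Theorem~\ref{t:main}]
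Let $T$ be as in step 1 of the algorithm. Since $\lp\ge1$, we have $T=O(\lp)$. Lemma~\ref{l:local}(b) gives $\lp\le\opt=O(\sum_im_i)=O(|V|)$, so the linear programs have polynomial size.

Suppose first that $\sum_{i>31}m_i\le T$. Write $G=G_1\times G_2$, where $G_1$ consists of the first $\min\{k,31\}$ coordinates and $G_2$ may be a single vertex. Apply the product decomposition. The first and third rounds take $O(T)$ moves by Lemma~\ref{l:local}(b). In the middle round, each copy of $G_1$ is an instance of dimension at most $31$ with displacements at most $d_g\le T$. Theorem~\ref{t:fixed} solves these instances in parallel with $O(T)$ moves.

Otherwise \eqref{e:fat} holds. Apply Lemma~\ref{l:top}, and then Lemma~\ref{l:descent} for $D=T/2,\dots,D_0$. For $D_0\ge1024$, the final system has length
\[
L\le\Big(T+\sum_D4D\Big)\prod_D\Big(1+\frac4D\Big)\le5Te^{8/D_0}\le6T ,
\]
and its error at scale $D_0$ is at most $32/T^2+128/D_0\le\frac14$.

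For $0<t<L$, apply Lemma~\ref{l:repair} to the positions $\gamma_v(t)$. This gives a configuration $Y_t$ with one robot per vertex. Let $Y_0$ and $Y_L$ be the initial and goal configurations. Robot $v$ can get from $Y_t(v)$ to $Y_{t+1}(v)$ by reversing its repair walk, stepping from $\gamma_v(t)$ to $\gamma_v(t+1)$, and following its next repair walk. These walks have length $O(1)$, and each vertex lies on $O(1)$ of them. By Lemma~\ref{l:bounded}, $O(1)$ moves take $Y_t$ to $Y_{t+1}$. The total makespan is $O(L)=O(\lp)$.
\end{proof}

\section{Makespan Linear in the Dimension}\label{s:stretch}
By Theorem~\ref{t:main}, we can bound the makespan of \sar\ by exhibiting a fractional plan. We first find random walks with bounded expected occupancy. We then make the occupancy exactly one by lining up particles along the walks and advancing them together, as is done with batches of robots in \cite{DFKMS,Yu}.

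\begin{theorem}\label{t:frac}
Every instance satisfies $\lp\le36\,k\,d_g$.
\end{theorem}
\begin{proof}
Write $d=d_g$ and $L=2kd$. Let $\xi$ be uniform on the box $B=\{-d,\dots,d\}^k$. For robot $v$, put $\delta=\pi(v)-v$. Then
\[
\Pr[\xi-\delta\in B]=\prod_i\Big(1-\frac{|\delta_i|}{2d+1}\Big)\ge1-\frac d{2d+1}\ge\frac12 .
\]
Condition on this event. Let the robot follow $f(v+\xi[u])$ for $u=0,\dots,kd$, and then $f(\pi(v)+(\xi-\delta)[u])$ for $u=kd,\dots,0$. The two halves meet at $f(v+\xi)$, so this is a walk of length $L$ from $v$ to $\pi(v)$. The conditional laws of $\xi$ and $\xi-\delta$ are each at most twice the uniform law on $B$. By Lemma~\ref{l:kernel}(a), the expected number of robots at any vertex and time is at most $2$.

Clearing denominators, we obtain $N$ walks $\gamma_{v,1},\dots,\gamma_{v,N}$ for each robot, with at most $2N$ walks at any vertex at any time. Give each vertex $6NL$ slots, each holding a particle. A \emph{step} is a permutation of the slots that keeps each particle at its vertex or takes it to an adjacent one. It suffices to bring all particles from $v$ to $\pi(v)$, for every $v$, in $18L$ steps. Indeed, the trajectory of a uniformly random particle from $v$ then defines a fractional plan.

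Split the slots of each vertex into six groups of $NL$. We move the particles of one group, called active, in $3L$ steps, and return all others to their slots. Label the active particles at $v$ by $(v,i,u)$, where $1\le i\le N$ and $0\le u<L$.

In the first $L$ steps, particle $(v,i,u)$ is at $\gamma_{v,i}(\max\{0,t-L+u\})$ at time $t$. At any time, a vertex holds at most $NL$ active particles that have not started, and at most $2N$ others for each $u$. So it holds at most $3NL$ active particles and at least $3NL$ inactive ones. Each active particle that moves can therefore exchange slots with its own inactive particle at the vertex it enters.

Let $z(v,i,u)$ be the slot of particle $(v,i,u)$ after these steps. It lies at $\gamma_{v,i}(u)$. Put $z(v,i,L)=z(\pi(v),i,0)$, which lies at $\gamma_{v,i}(L)$. The map $z(v,i,u)\mapsto z(v,i,u+1)$, fixing all other slots, is a step. Apply it $L$ times, which takes particle $(v,i,u)$ to $z(\pi(v),i,u)$. Finally, apply the inverses of the first $L$ steps in reverse order. Particle $(v,i,u)$ ends in the initial slot of $(\pi(v),i,u)$, and every inactive particle returns to its slot. Repeating this for the six groups takes $18L=36kd$ steps.
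\end{proof}

\begin{corollary}\label{c:stretch}
On every fully occupied $k$-dimensional grid with $k\ge2$ and $|V|\ge6$, \sar\ returns a plan of makespan $O(kd_g)$, with an absolute constant.
\end{corollary}

\section{Discussion}\label{s:disc}
We close with the limits of these results.

\emph{Dependence of the stretch on $k$}. The best approximation ratio achievable in polynomial time is bounded, but the worst ratio $\opt/d_g$ is not. Theorem~\ref{t:lower} and Corollary~\ref{c:stretch} place the latter between $\Omega(\log\log k)$ and $O(k)$, and we do not close this gap. By Theorem~\ref{t:main}, it is now a question about fractional plans alone.

\emph{Constants and running time}. The constant $C$ given by our proof is very large, and the running time of \sar\ is a polynomial of high degree. We do not know whether a ratio independent of $k$ can be achieved in time close to the size of the plan, as \rac\ achieves for fixed $k$.

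\emph{Vacant vertices}. Our guarantees concern full occupancy. An instance with vacancies can be solved by adding virtual robots, but this may increase both $d_g$ and $\opt$. The bounds then refer to the completed instance.

\end{document}
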